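# How many Poisson variables are needed to replace a tempered stable Lévy process?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Étoré, Louhichi and Mariucci gave conditions under which a pure jump Lévy process, observed continuously on a fixed time interval, is asymptotically equivalent to a growing number of independent Poisson jump counts. We ask how small the Le Cam distance can be made with $N$ independent Poisson variables whose means are arbitrary functions of the Lévy measure. Consider tempered stable processes with known index $\alpha\in(0,2)$, known scale constants, and unknown tempering parameters in an interval $[\varepsilon,M]$, $0<\varepsilon<M$. The least distance is then $\exp\{-(1+o(1))(N/A)^{\alpha/(1+\alpha)}\}$, with an explicit constant $A$. Counts on disjoint sets converge at best polynomially, and adding an independent Gaussian white noise observation does not change $A$. For compound Poisson processes with Lévy density in a Lipschitz ball on $(0,1]$, the least distance is of order $1/N$, and counts attain this order.

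## 1. Introduction

An asymptotic equivalence theorem replaces a statistical model by a simpler one, at a small cost in every decision problem with bounded loss. When the simpler model consists of finitely many observations, one would like to know how many of them a given accuracy requires.

Étoré, Louhichi and Mariucci [2] considered a pure jump Lévy process with unknown Lévy measure $\nu$, observed continuously on $[0,T]$ with $T$ fixed. Under regularity conditions, they proved that it is asymptotically equivalent to $N=2m^2$ independent Poisson variables, which count the jumps in a grid of mesh $1/m$. Their examples are a Lipschitz class, a class with Gaussian tempering, and the tempered stable class of index $\alpha<1$. For the last one, their estimates bound the Le Cam distance by a multiple of $N^{-(1-\alpha)/2}$.

We optimize over all models made of $N$ independent Poisson variables. The means may depend on $\nu$ in any way, so the variables need not be functions of the path. Let $\Delta_N$ be the infimum of the Le Cam distances so obtained. For the tempered stable class with known index $\alpha\in(0,2)$, known scale constants and tempering parameters in $[\varepsilon,M]$, Theorem 2.3 gives
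$$\ln(1/\Delta_N)\sim (N/A)^{\alpha/(1+\alpha)}.$$
Thus accuracy $e^{-L}$ takes about $AL^{1+1/\alpha}$ Poisson variables, whereas it takes exponentially many counts on disjoint sets (Corollary 2.4). The class with Gaussian tempering reduces to the case $\alpha=1/2$. For the Lipschitz class on $(0,1]$ there is no such gain: counts are optimal up to a constant factor (Theorem 2.5).

The constant has the form of a Weyl law. Replacing the Lévy measure near the jump size $y$ by a lattice of step $2\pi/u$ creates an error at frequency $u$. Jumps of that size have weight at most about $e^{-\varepsilon y}$, and the small jumps damp the frequency $u$ by a factor $e^{-cu^\alpha}$. Accordingly, the number of variables needed for each sign of the jumps turns out to be asymptotic to
$$\frac1{2\pi}\,\operatorname{Area}\{(y,u)\in\mathbb R_+^2:\ \varepsilon y+cu^\alpha\le L\}.$$

The closest statistical works compare prescribed pairs of models. Mariucci [9] refined the approximation by counts, using interpolation kernels that go back to Carter [1], and obtained equivalence with white noise as $T\to\infty$. The rates in her examples are polynomial up to logarithms. Ray and Schmidt-Hieber [10] found matching bounds for the distance between Poisson intensity estimation and white noise. We know of no earlier lower bound valid for all Poisson models of a given size, nor of a superpolynomial upper bound for the classes of [2].

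Several of our tools come from approximation theory. Tankov [13] replaces small jumps by atoms with matching moments, and Hackmann and Kuznetsov [3] approximate Lévy exponents by Gaussian quadrature. Ma, Wu and Yang [8] determine, up to constant factors, the number of atoms needed to approximate Gaussian mixtures; they use local moment matching and trigonometric moments. Quadrature with a varying density of nodes gives sharp constants for exponential sums in [12].

Our upper bound combines Gaussian and lattice rules. For the lower bound, we show that the log-likelihood ratios of any competing model define an accurate quadrature of the Lévy measure. We then bound the gaps between its nodes with a test function of the kind used for Ingham's inequality [5, 6] and for covering radii of designs [15].

Section 2 contains the definitions and the statements, and Section 3 applies them to the examples of [2]. The proofs are in Section 4, with some technical lemmas left to the Appendix.

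## 2. Statement of the main results

### 2.1. Some properties of the Le Cam distance

We write $\|P-Q\|_{TV}=\sup_E|P(E)-Q(E)|$. All our models are dominated and have Polish sample spaces. For two models $\mathscr P=(P_\theta)$ and $\mathscr Q=(Q_\theta)$, set
$$\delta(\mathscr P,\mathscr Q)=\inf_K\sup_\theta\|KP_\theta-Q_\theta\|_{TV},\qquad \Delta(\mathscr P,\mathscr Q)=\max\{\delta(\mathscr P,\mathscr Q),\delta(\mathscr Q,\mathscr P)\},$$
where $K$ runs over Markov kernels. We use the following standard facts; see [7].

**Property 2.1.** The pseudometric $\Delta$ is subadditive over independent products, and does not increase when the parameter set is restricted. Moreover, $\|P_\theta-P_{\theta'}\|_{TV}$ and $\|Q_\theta-Q_{\theta'}\|_{TV}$ differ by at most $2\Delta(\mathscr P,\mathscr Q)$.

**Property 2.2.** A model is at distance zero from the model induced by a sufficient statistic.

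### 2.2. The parameter spaces

Fix $0<\alpha<2$, $0<\varepsilon<M<\infty$, and $C_1,C_2\ge0$ not both zero. The class $\mathscr M_{TS}$ consists of the measures
$$\nu(dy)=\big(C_1e^{-\lambda_1|y|}\mathbb I_{y<0}+C_2e^{-\lambda_2y}\mathbb I_{y>0}\big)\frac{dy}{|y|^{1+\alpha}},\qquad \lambda_1,\lambda_2\in[\varepsilon,M].$$
Its reference measure $\tilde\nu$ is the one with $\lambda_1=\lambda_2=\varepsilon$.

Fix also $L_0,K_0>0$. For the class $\mathscr M_{Lip}$, the reference measure $\tilde\nu$ is Lebesgue measure on $(0,1]$. The class consists of the measures $\rho\tilde\nu$, where $\rho\ge0$ is $L_0$-Lipschitz on $[0,1]$ and $\rho(0)\le K_0$.

In both cases we put $\rho^\nu=d\nu/d\tilde\nu$ and $\gamma^\nu=\int_{|y|\le1}y\,(\nu-\tilde\nu)(dy)$. This integral and $\int(\sqrt{\rho^\nu}-1)^2d\tilde\nu$ are finite.

### 2.3. The experiments

The horizon $T>0$ is fixed throughout. Let $P_\nu$ be the law on $D([0,T],\mathbb R)$ of the Lévy process with triplet $(\gamma^\nu,0,\nu)$, and let $\mathscr P=(P_\nu)$, as in [2]. When the jumps are summable, the path differs from the sum of its jumps by a known drift. Our results then apply equally to the process without drift.

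A *Poisson model of size $N$* is the observation of independent Poisson variables $R_1,\dots,R_N$ with means $a_1(\nu),\dots,a_N(\nu)\in[0,\infty)$. A *white noise model* is the observation of $dy_t=f_\nu(t)dt+dW_t$ on $[0,1]$, with $f_\nu\in L^2[0,1]$. No condition is imposed on the maps $\nu\mapsto a_l(\nu)$ and $\nu\mapsto f_\nu$. Define
$$\Delta_N=\inf_{\mathscr Q}\Delta(\mathscr P,\mathscr Q),\qquad \Delta_N^G=\inf_{\mathscr Q,\mathscr G}\Delta(\mathscr P,\mathscr Q\otimes\mathscr G),$$
where $\mathscr Q$ is a Poisson model of size $N$ and $\mathscr G$ is a white noise model. Both sequences are nonincreasing, and $\Delta_N^G\le\Delta_N$.

Adding $t$ to every mean changes each law by at most $Nt$ in total variation. In lower bounds we may therefore assume that all means are positive.

### 2.4. Main results

Put
$$\kappa_\alpha=\int_0^\infty\frac{1-\cos t}{t^{1+\alpha}}\,dt=\frac{\pi}{2\Gamma(1+\alpha)\sin(\pi\alpha/2)},\qquad c_j=TC_j\kappa_\alpha .$$
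Let $A=A_1+A_2$, where $A_j=0$ if $C_j=0$, and otherwise
$$A_j=\frac1{2\pi}\int_0^{1/\varepsilon}\Big(\frac{1-\varepsilon y}{c_j}\Big)^{1/\alpha}dy=\frac{\alpha\,c_j^{-1/\alpha}}{2\pi\varepsilon(1+\alpha)}.\tag{1}$$

**Theorem 2.3.** *For the class $\mathscr M_{TS}$ and fixed $T$, as $N\to\infty$,*
$$\ln\frac1{\Delta_N}\ \sim\ \ln\frac1{\Delta_N^G}\ \sim\ \Big(\frac NA\Big)^{\alpha/(1+\alpha)}.$$
*This rate is attained by Poisson models with means $w_l\rho^\nu(y_l)$, where the weights $w_l\ge0$ and the nodes $y_l$ do not depend on $\nu$.*

In terms of the number of observations, the comparison with jump counts reads as follows.

**Corollary 2.4.** *For the class $\mathscr M_{TS}$ and fixed $T$, the least $N$ such that $\Delta_N\le e^{-L}$ is asymptotic to $AL^{1+1/\alpha}$ as $L\to\infty$. On the other hand, the jump counts in any $N\ge1$ disjoint Borel sets of finite $\tilde\nu$-measure are at distance at least $c_*N^{-4}$ from $\mathscr P$, where $c_*>0$ depends only on the class and on $T$.*

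We have not tried to optimize the exponent $4$. The next result shows that freedom in the choice of the means does not always help.

**Theorem 2.5.** *For the class $\mathscr M_{Lip}$ there is $c_*=c_*(T,L_0,K_0)>0$ such that*
$$c_*/N\le\Delta_N\le TL_0/N\qquad\text{for all }N\ge1.$$
*The upper bound holds for the jump counts in $N$ intervals of equal length.*

**Remark 2.6.** A further reduction to white noise is suggested in [2, Remark 2.6]. For $\mathscr M_{TS}$ and fixed $T$, Theorem 2.3 shows that white noise cannot replace even a fixed positive fraction of the Poisson variables needed for high accuracy. This does not conflict with [9], where $T\to\infty$.

## 3. Examples

The three examples below correspond, in order, to those of [2]. The computations are in Appendix A.2.

**Example 3.1.** The class $\mathscr M_{Lip}$ is the first example of [2], with Lebesgue measure on $(0,1]$ as reference. The grid of [2] has $m$ cells in this interval. No model with $m$ independent Poisson variables improves on the order $1/m$.

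**Example 3.2.** Let $\nu(dy)=e^{-\lambda y^2}y^{-2}dy$ on $\mathbb R\setminus\{0\}$, with $\lambda\in[\varepsilon,M]$ and $0<\varepsilon<M$. Define $\mathscr P$ as above, with reference measure $y^{-2}dy$. Then
$$\Delta_N=\exp\big\{-(1+o(1))\,(12\pi^2\varepsilon T^2N)^{1/3}\big\}.$$

**Example 3.3.** For $\alpha<1$ and $C_1,C_2>0$, the class $\mathscr M_{TS}$ is the third example of [2]. For $\alpha\ge1$, the $L^1$ approximation condition (M3) of that paper fails, but Theorem 2.3 still applies. For instance, if $\alpha=1$ and $C_1=C_2$,
$$\Delta_N=\exp\big\{-(\pi+o(1))\sqrt{\varepsilon TC_1N}\big\}.$$

## 4. Proofs

### 4.1. Proof of Theorem 2.3

We start from the same change of measure as [2].

**Theorem 4.1** ([11], Theorems 33.1 and 33.2). *Let $\nu$ and $\tilde\nu$ be equivalent Lévy measures, and suppose that $\rho=d\nu/d\tilde\nu$ satisfies $\int(\sqrt\rho-1)^2d\tilde\nu<\infty$. Then $P_\nu$ and $P_{\tilde\nu}$ are equivalent and, almost surely,*
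$$\ln\frac{dP_\nu}{dP_{\tilde\nu}}(x)=\lim_{s\downarrow0}\Big(\sum_{t\le T}\ln\rho(\Delta x_t)\,\mathbb I_{|\Delta x_t|>s}-T\int_{|y|>s}(\rho-1)\,d\tilde\nu\Big).$$

Step 1 is a reduction. Steps 2 and 3 prove the upper bound on $\Delta_N$, and Steps 4 and 5 prove the lower bound on $\Delta_N^G$. In Steps 2–5, $L$ tends to infinity. Constants $C$ and the symbols $o,O$ may depend on the class, on $T$ and on the auxiliary numbers $q,\eta,r$, but on nothing else.

**STEP 1.** *Reduction to exponential families.*

Let $\mu$ be a measure on $(0,\infty)$ with $\int y^2\mu(dy)<\infty$. Let $F_0^\mu$ be the centred infinitely divisible law with Lévy measure $\mu$ and no Gaussian part. For $\theta\ge0$, let $F_\theta^\mu(ds)$ be the probability proportional to $e^{-\theta s}F_0^\mu(ds)$. Its characteristic function is $\exp\psi_\theta^\mu$, where
$$\psi_\theta^\mu(u)=\int G_{\theta,u}\,d\mu,\qquad G_{\theta,u}(y)=e^{(iu-\theta)y}-e^{-\theta y}-iuy .$$
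Put $B=M-\varepsilon$ and $\mathscr E(\mu)=(F_\theta^\mu)_{0\le\theta\le B}$.

Set $\theta_j=\lambda_j-\varepsilon$ and $\mu_j(dy)=TC_je^{-\varepsilon y}y^{-1-\alpha}dy$. Let $S_1$ and $S_2$ be the sums of the absolute values of the negative and of the positive jumps, compensated under $P_{\tilde\nu}$. Under that law they are independent, with distributions $F_0^{\mu_1}$ and $F_0^{\mu_2}$. By Theorem 4.1, the log-likelihood is $-\theta_1S_1-\theta_2S_2$ plus a deterministic term. Property 2.2 gives
$$\Delta\big(\mathscr P,\ \mathscr E(\mu_1)\otimes\mathscr E(\mu_2)\big)=0,\tag{2}$$
where the factors have parameters $\theta_1$ and $\theta_2$.

Likewise, if $\mu'=\sum_lw_l\delta_{y_l}$ is a finite sum, then $\mathscr E(\mu')$ is equivalent to the Poisson model with means $w_le^{-\theta y_l}$. The sufficient statistic is $\sum_ly_l(R_l-w_l)$.

The substitution $t=|u|y$ shows that
$$-\operatorname{Re}\psi_\theta^{\mu_j}(u)\le c_j|u|^\alpha,\qquad -\operatorname{Re}\psi_\theta^{\mu_j}(u)=(c_j+o(1))|u|^\alpha\quad(|u|\to\infty),\tag{3}$$
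uniformly in $\theta\in[0,B]$. The Laplace transform $\int e^{-zs}F_0^{\mu_j}(ds)$ is finite for $z>-\varepsilon$, so we also have
$$\sup_{0\le\theta\le B}\int e^{\varepsilon|s|/2}F_\theta^{\mu_j}(ds)<\infty.\tag{4}$$

**STEP 2.** *A quadrature of the Lévy measure.*

Fix $j$ with $C_j>0$, and write $\mu=\mu_j$, $b=TC_j$ and $c=c_j$. Fix an integer $q\ge2$, and put $\sigma=e^{-L}$. We construct a positive measure $\mu'$ with at most
$$\big(A_j+A_j'/q+o(1)\big)L^{1+1/\alpha}\tag{5}$$
atoms, where $A_j'$ does not depend on $q$. With $\psi=\psi^\mu_\theta$ and $\psi'=\psi_\theta^{\mu'}$, it will satisfy
$$\sup_{0\le\theta\le B}\int_{\mathbb R}\big|e^{\psi'(u)}-e^{\psi(u)}\big|\,e^{-\sigma^2u^2/2}\,du\le e^{-L+o(L)}.\tag{6}$$
Set
$$h=\frac{L}{q\varepsilon},\qquad n=\lceil L\rceil,\qquad W=(200L/b)^{1/\alpha}.$$
In (a)–(c) we bound the error in $\int G_{\theta,u}\,d\mu$ for $|u|\le W$.

*(a) Cutoffs.* We use iterated convolutions, as in [4, §§1.3–1.4]. Let $\beta$ be the density of a sum of $n$ independent uniform variables on $[0,h/(qn)]$. Put
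$$\chi_0=\mathbb I_{(-\infty,h]}*\beta,\qquad \chi_k=\mathbb I_{(kh,(k+1)h]}*\beta\quad(1\le k<q).$$
Then $\chi_0=1$ on $(0,h]$ and $\chi_0=0$ on $[2h,\infty)$. For $k\ge1$, the support of $\chi_k$ lies in $[kh,(k+1+1/q)h]$. Placing each derivative on a different uniform factor gives
$$\|\chi_k^{(m)}\|_\infty\le(2qn/h)^m\le C^m,\qquad m\le n.$$
The measure $(1-\sum_k\chi_k)\mu$ is carried by $[L/\varepsilon,\infty)$. We discard it. Since $|G_{\theta,u}(y)|\le2+Wy$, the error is at most $e^{-L+o(L)}$.

*(b) Large jumps.* Let $1\le k<q$, and let $g_k$ be the density of $\chi_k\mu$. Let $f(y)$ be either $e^{-\theta y}g_k(y)$ or $yg_k(y)$. On $[h,\infty)$, the derivatives of order $m\le n$ of $y^{-1-\alpha}$ and $y^{-\alpha}$ are bounded by $((n+3)/h)^m\le C^m$. Leibniz's rule therefore gives a constant $D_q$ with $\|f^{(n)}\|_\infty\le b(D_q/e)^n$. Hence $\hat f(v)=\int e^{ivy}f(y)dy$ satisfies
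$$|\hat f(v)|\le2hb\,\big(D_q/(e|v|)\big)^n .$$
Define
$$V_k=\big((1-k/q)L/c\big)^{1/\alpha},\qquad U_k=V_k+D_q.$$
Replace $\chi_k\mu$ by the measure with mass $(2\pi/U_k)g_k(y)$ at each $y\in(2\pi/U_k)\mathbb Z$.

If $|u|\le V_k$, then $|u+mU_k|\ge|m|D_q$ for every integer $m\ne0$. Poisson summation gives
$$\Big|\frac{2\pi}{U_k}\sum_{y\in(2\pi/U_k)\mathbb Z}e^{iuy}f(y)-\hat f(u)\Big|\le\sum_{m\ne0}|\hat f(u+mU_k)|\le CLe^{-L}.\tag{7}$$
At frequency zero, (7) controls the last two terms of $G_{\theta,u}$. It also controls the first term when $|u|\le V_k$. When $|u|>V_k$, we bound the error in the first term by the masses of the two measures. The mass of $\chi_k\mu$ is $O(e^{-kL/q})$, and by (7) the same holds for its replacement.

By monotonicity of the integrand in (1), the number of atoms used here is at most
$$\sum_{k=1}^{q-1}\Big(\frac{(1+1/q)hU_k}{2\pi}+1\Big)\le(1+1/q)A_jL^{1+1/\alpha}+O(L).$$

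*(c) Small jumps.* Put $p=2+1/(2-\alpha)$, $s_m=2^{-m}h$ and $I_m=(s_m,2s_m]$. Let $m_*$ be the first index with $s_{m_*}\le e^{-pL}$. Then $m_*=O(L)$.

We discard $(0,s_{m_*}]$. Since $|G_{\theta,u}(y)|\le(u^2+B|u|)y^2$, the error is at most $CW^2s_{m_*}^{2-\alpha}\le e^{-L+o(L)}$.

For $0\le m\le m_*$, set
$$t_m=2eWs_m,\qquad n_m=\Big\lceil et_m+\frac{(p+1)L}{\max\{1,\ln(1/t_m)\}}\Big\rceil .$$
Replace the restriction of $\chi_0\mu$ to $I_m$ by its Gaussian quadrature with $n_m$ nodes. This is a positive measure on $I_m$ with the same moments of orders $0,\dots,2n_m-1$.

For large $L$, the numbers $iu-\theta$ and $-\theta$ have modulus at most $2W$, and their real parts are nonpositive. So on $I_m$, the function $G_{\theta,u}$ differs from its Taylor polynomial of degree $2n_m-1$ at zero by at most
$$\frac{2(4Ws_m)^{2n_m}}{(2n_m)!}\le2\Big(\frac{t_m}{n_m}\Big)^{2n_m}\le2e^{-2(p+1)L}.$$
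The last inequality uses $t_m/n_m\le\min\{1/e,t_m\}$. As $\mu(I_m)\le bs_m^{-\alpha}\le4be^{2pL}$, the total error of these rules is $O(Le^{-2L})$.

Only $O(\ln L)$ indices satisfy $\ln(1/t_m)<1$. For the others, $\ln(1/t_m)$ runs through an arithmetic progression with step $\ln2$ and $O(L)$ terms. Consequently,
$$\sum_{m\le m_*}n_m\le4e^2Wh+O(L\ln L).$$
Let $\mu'$ be the sum of the rules in (b) and (c). Since $Wh=(200/b)^{1/\alpha}L^{1+1/\alpha}/(q\varepsilon)$, the count (5) follows.

*(d) Proof of (6).* For $|u|\le W$, we have shown that
$$|\psi'(u)-\psi(u)|\le e^{-L+o(L)}+C\sum_{1\le k<q,\ V_k<|u|}e^{-kL/q}.$$
This tends to zero, so $|e^{\psi'}-e^\psi|\le2e^{\operatorname{Re}\psi}|\psi'-\psi|$. If $|u|>V_k$, then (3) gives $\operatorname{Re}\psi(u)\le-(1-k/q)L+o(L)$. The integrand in (6) is therefore at most $e^{-L+o(L)}$ on $[-W,W]$. So is its integral over that interval.

Next let $W<|u|\le1/s_{m_*}$. Choose $1\le m\le m_*$ with $1/2<|u|s_m\le1$. On $I_m$ we have $1-\cos(uy)\ge0.12$ and, for large $L$, $e^{-2Ms_m}\ge1/2$. Also,
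$$\mu'(I_m)=\mu(I_m)\ge be^{-2\varepsilon s_m}|u|^\alpha/8.$$
It follows that $\operatorname{Re}\psi(u)$ and $\operatorname{Re}\psi'(u)$ are both at most $-b|u|^\alpha/200$. By the choice of $W$, this range contributes at most $e^{-L+o(L)}$.

Finally, $1/s_{m_*}\ge e^{2L}$, so the Gaussian factor makes the remaining contribution $o(e^{-L})$. This proves (6).

**STEP 3.** *The upper bound.*

Let $f_\theta$ and $f_\theta^*$ be the densities of $F_\theta^\mu*\mathcal N(0,\sigma^2)$ and $F_\theta^{\mu'}*\mathcal N(0,\sigma^2)$. By (6) and Fourier inversion, $\|f_\theta-f_\theta^*\|_\infty\le e^{-L+o(L)}$. With (4), this gives
$$\int(f_\theta-f_\theta^*)_+\le2L^2\|f_\theta-f_\theta^*\|_\infty+\int_{|s|>L^2}f_\theta\le e^{-L+o(L)},$$
uniformly in $\theta$. By Lemma A.1, the convolution moves each of the two models by $O(\sigma)$ in Le Cam distance. Hence $\Delta(\mathscr E(\mu),\mathscr E(\mu'))\le e^{-L+o(L)}$.

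Apply this to each nontrivial factor in (2), placing the nodes of the first factor on the negative half-line. We obtain a Poisson model of the form stated in the theorem, at distance at most $e^{-L+o(L)}$ from $\mathscr P$. Its size is bounded by the sum of the numbers (5). Since $q$ is arbitrary,
$$\liminf_{N\to\infty}\,(N/A)^{-\alpha/(1+\alpha)}\ln(1/\Delta_N)\ge1.\tag{8}$$

**STEP 4.** *Every competing model defines a quadrature.*

Suppose that $\Delta(\mathscr P,\mathscr Q\otimes\mathscr G)\le e^{-L}$, where $\mathscr Q$ has size $N$ and positive means. Put $\tau=L^{-2}$, and keep only the three parameter values
$$\theta^0=(0,0),\qquad\theta^1=(\tau,0),\qquad\theta^2=(0,\tau).$$
Let $\Lambda=(\Lambda_1,\Lambda_2)$ be the likelihood ratios of $\theta^1$ and $\theta^2$ against $\theta^0$ in $\mathscr P$. Let $\Lambda'$ be the corresponding vector in $\mathscr Q\otimes\mathscr G$. Define $Y=-\tau^{-1}\ln\Lambda$ and $Y'=-\tau^{-1}\ln\Lambda'$, coordinatewise. All expectations are taken under $\theta^0$.

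By Step 1, $Y$ is $(S_1,S_2)$ plus a deterministic vector of size $O(\tau)$. The vector $Y'$ is $\sum_lR_lx_l$ plus an independent, possibly degenerate, Gaussian vector, where
$$x_l=(x_{l1},x_{l2}),\qquad x_{lj}=\tau^{-1}\ln\frac{a_l(\theta^0)}{a_l(\theta^j)}.$$
Write $w_l=a_l(\theta^0)>0$. The characteristic functions of $Y$ and $Y'$ are then $e^\Psi$ and $e^{\Psi'}$, with
$$\Psi(u)=\sum_{j=1}^2\int(e^{iu_jz}-1-iu_jz)\,\mu_j(dz)+p_1(u),\qquad \Psi'(u)=\sum_{l=1}^Nw_le^{iu\cdot x_l}+p_2(u).\tag{9}$$
Here $p_1$ is linear and purely imaginary, $p_2$ is a polynomial of degree at most two, and $\Psi(0)=\Psi'(0)=0$.

Fix a smooth $\zeta:\mathbb R^2\to[0,1]$, equal to one on $[1/2,2]^2$ and supported in $[1/3,3]^2$. By (4), $\mathbb E[1-\zeta(\Lambda)]\le Ce^{-\varepsilon L^2/4}$. Lemma A.2 then gives $\mathbb E[1-\zeta(\Lambda')]\le Ce^{-L}$. Applying the same lemma to
$$z\mapsto\zeta(z)\exp\{-i\tau^{-1}(u_1\ln z_1+u_2\ln z_2)\},$$
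we obtain
$$|e^{\Psi'(u)}-e^{\Psi(u)}|\le C(1+L^4|u|^2)e^{-L},\qquad u\in\mathbb R^2.\tag{10}$$

By symmetry we may assume $C_1>0$. Fix $\eta\in(0,1/2)$. For $y\in I=[2,(1-2\eta)L/\varepsilon]$, define $U=U(y)>0$ by
$$\varepsilon y+c_1U^\alpha=(1-\eta)L.$$
Then $U$ is of order $L^{1/\alpha}$, uniformly on $I$. On the rectangle $\mathcal R=[-U,U]\times[-4,4]$, inequalities (3) and (10) give
$$|e^{\Psi'-\Psi}-1|\le e^{-\varepsilon y-\eta L+o(L)}.$$
The function $\Psi'-\Psi$ is continuous and vanishes at zero. On the connected set $\mathcal R$, it is therefore the principal logarithm of its exponential. Thus
$$\sup_{\mathcal R}|\Psi'-\Psi|\le e^{-\varepsilon y-\eta L+o(L)},\qquad\text{uniformly in }y\in I.\tag{11}$$

**STEP 5.** *The lower bound.*

Fix $r>\pi$, and let $H$ be given by Lemma A.3. Write $\operatorname{sinc}z=(\sin z)/z$. For $y\in I$, define
$$\Phi(z_1,z_2)=\Big(\frac{z_1}{y}\Big)^4H(\xi)^2\,\big(r^2-\xi^2-r^2z_2^2\big)\operatorname{sinc}^4z_2,\qquad \xi=U(z_1-y).$$
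This function can be positive only where $|z_1-y|<r/U$ and $|z_2|<1$.

Since $z_1/y=1+\xi/(Uy)$, the function $\Phi$ is a linear combination, with bounded coefficients, of
$$\xi^kH(\xi)^2\operatorname{sinc}^4z_2\quad\text{and}\quad \xi^kH(\xi)^2\sin^2z_2\operatorname{sinc}^2z_2,\qquad 0\le k\le6.$$
Translations and dilations preserve the $L^1$ norm of the Fourier transform. Hence
$$\Phi(z)=\int_{\mathcal R}e^{iu\cdot z}\phi(u)\,du,\qquad\|\phi\|_1\le C.$$
As $\Phi$ vanishes to order four at the origin, $\phi$ integrates every polynomial of degree at most two to zero. Moreover, $\Phi(0,z_2)=0$ for all $z_2$. From (9) and Fubini's theorem,
$$\sum_{l=1}^Nw_l\Phi(x_l)=\int_0^\infty\Phi(z,0)\,\mu_1(dz)+\int_{\mathcal R}(\Psi'-\Psi)\,\phi .\tag{12}$$

The first term on the right equals
$$\frac{TC_1e^{-\varepsilon y}}{Uy^{1+\alpha}}\int_{-Uy}^\infty\Big(1+\frac{\xi}{Uy}\Big)^{3-\alpha}e^{-\varepsilon\xi/U}H(\xi)^2(r^2-\xi^2)\,d\xi .$$
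On the domain of integration,
$$-\xi/U\le|\xi|^{3/4}(y/U^3)^{1/4},\qquad y/U^3=O(L^{1-3/\alpha})\to0.$$
The decay of $H$ therefore allows dominated convergence, along any sequence of pairs $(L,y)$ with $L\to\infty$ and $y\in I$. So the last integral tends, uniformly in $y$, to $\int H^2(r^2-\xi^2)\,d\xi>0$.

The first term on the right of (12) is thus positive and equal to $e^{-\varepsilon y+o(L)}$. By (11), it exceeds the modulus of the second term for large $L$. Hence $\Phi(x_l)>0$ for some $l$.

It follows that $I$ is covered by the sets
$$E_l=\{y\in I:\ U(y)|y-x_{l1}|<r\},\qquad l\in\mathcal I_1:=\{l:\ x_{l1}>1,\ |x_{l2}|<1\}.$$
Each $E_l$ has diameter at most two, and $(\ln U)'=O(1/L)$ on $I$. So $U$ is constant on $E_l$ up to a factor $1+O(1/L)$, and $\int_{E_l}U(y)\,dy\le2r(1+O(1/L))$. Summing over $l$ gives
$$\#\mathcal I_1\ge\frac{1-o(1)}{2r}\int_IU(y)\,dy=\frac\pi rA_1\Big((1-\eta)^{1+1/\alpha}-\eta^{1+1/\alpha}+o(1)\Big)L^{1+1/\alpha}.$$

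If $C_2>0$, exchanging the coordinates gives the same bound, with $A_2$ in place of $A_1$, for $\mathcal I_2=\{l:x_{l2}>1,\ |x_{l1}|<1\}$. The sets $\mathcal I_1$ and $\mathcal I_2$ are disjoint. Letting $L\to\infty$, and then $\eta\downarrow0$ and $r\downarrow\pi$, we obtain
$$N\ge(A-o(1))L^{1+1/\alpha},$$
uniformly over the competing models. Therefore
$$\limsup_{N\to\infty}\,(N/A)^{-\alpha/(1+\alpha)}\ln(1/\Delta_N^G)\le1.$$
Together with (8) and $\Delta_N^G\le\Delta_N$, this proves the theorem. ∎

*Proof of Corollary 2.4.* The first assertion follows by inverting the asymptotic relation of Theorem 2.3.

For the second, let $J_1,\dots,J_N$ be the sets, which we may assume to have positive measure. Let $J_0$ be the complement of their union. We compare $\tilde\nu$ with $\nu=\rho\tilde\nu$, where $\rho(y)=e^{-B|y|}$. Put $r_l=(\nu(J_l)/\tilde\nu(J_l))^{1/2}\le1$ for $l\ge1$, and $r_0=1$.

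The squared Hellinger distance between the two laws is $2-2e^{-Tv/2}$ for the paths and $2-2e^{-Tv'/2}$ for the counts, where
$$v=\int(\sqrt\rho-1)^2d\tilde\nu,\qquad v'=\sum_{l=1}^N\tilde\nu(J_l)(r_l-1)^2.$$
Expanding the squares gives
$$v-v'=\sum_{l=0}^N\frac1{r_l}\int_{J_l}(\sqrt\rho-r_l)^2d\tilde\nu\ \ge\ \int\min_{0\le l\le N}(\sqrt\rho-r_l)^2\,d\tilde\nu .$$
The image of $\tilde\nu$ under $\sqrt\rho$ dominates a multiple of Lebesgue measure on an interval. The last integral is therefore at least a constant times $N^{-2}$, and so is the difference of the two Hellinger distances.

Hellinger distance decreases under Markov kernels, and its square is at most twice the total variation distance. By the triangle inequality, that difference is at most $2\sqrt{2\Delta}$, where $\Delta$ is the Le Cam distance between the two models. The claim follows. ∎

### 4.2. Proof of Theorem 2.5

Coupling the common part of two jump measures gives
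$$\|P_{\rho\tilde\nu}-P_{\bar\rho\tilde\nu}\|_{TV}\le T\|\rho-\bar\rho\|_1.\tag{13}$$
For the upper bound we follow [2]. Given the counts in $N$ equal cells, draw the jump times uniformly on $[0,T]$ and the sizes uniformly in their cells, and add the known drift. The result has law $P_{\bar\rho\tilde\nu}$, where $\bar\rho$ is the cellwise mean of $\rho$. By (13), the error is at most $TL_0/N$. The opposite deficiency is zero.

For the lower bound, let $k\ge8$. Let $b_j(y)$ be the distance from $y$ to the complement of $((j-1)/k,j/k)$, so that $\int b_j=1/(4k^2)$. The densities
$$\rho_\omega=K_0+L_0\sum_{j=1}^k\omega_jb_j,\qquad\omega\in\{0,1\}^k,$$
define elements of $\mathscr M_{Lip}$. By the Varshamov–Gilbert bound [14, Lemma 2.9], there are at least $2^{k/8}$ words $\omega$ at mutual Hamming distances at least $k/8$.

Given two of these words, one has at least $k/16$ bumps that the other lacks. The probabilities of seeing no jump in the corresponding cells differ by at least $e^{-T(K_0+L_0)}TL_0/(64k)$. Together with (13), this shows that the mutual total variation distances lie in $[d_0/k,d_1/k]$, with constants $0<d_0\le d_1$ depending only on $T,L_0,K_0$.

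Suppose that a Poisson model of size $N$, with positive means, is within $d_0/(4k)$ of $\mathscr P$. By Property 2.1, the corresponding Poisson laws have mutual distances in $[d_0/(2k),2d_1/k]$. If $k\ge44d_1$, Lemma A.4 gives
$$2^{k/8}\le(1+176\,d_1/d_0)^N.$$
This fails for $k=k_0N$, where $k_0$ is a large enough integer independent of $N$. Hence $\Delta_N\ge d_0/(4k_0N)$. ∎

## Appendix

### A.1. Technical lemmas

**Lemma A.1.** *Let $(F_\theta)_{0\le\theta\le B}$ be probabilities on $\mathbb R$ with $F_\theta(ds)\propto e^{-\theta s}F_0(ds)$. For $0<\sigma\le1$, the models $(F_\theta)$ and $(F_\theta*\mathcal N(0,\sigma^2))$ are at distance at most $C\sigma$, where $C$ depends only on $B$.*

*Proof.* One deficiency is zero. For the other, let $S\sim F_0$ and $Z\sim\mathcal N(0,1)$ be independent. Put $S^*=S+\sigma Z$ and $\ell=dF_\theta/dF_0$, taking the exponential version of this density on all of $\mathbb R$. Use as kernel the conditional law of $S$ given $S^*$. It sends $F_\theta*\mathcal N(0,\sigma^2)$ to the law
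$$E\mapsto\mathbb E\big[\mathbb I_E(S)\,\mathbb E[\ell(S)\mid S^*]\big].$$
The distance from this law to $F_\theta$ is at most
$$\mathbb E\big|\ell(S)-\mathbb E[\ell(S)\mid S^*]\big|\le2\,\mathbb E|\ell(S)-\ell(S^*)|=2\,\mathbb E|1-e^{-\theta\sigma Z}|\le C\sigma.\qquad∎$$

The next lemma is a form of the classical comparison of experiments through convex functions of likelihood ratios [7].

**Lemma A.2.** *Let the models $(P_0,P_1,P_2)$ and $(Q_0,Q_1,Q_2)$ be at Le Cam distance $d$, with $P_j\ll P_0$ and $Q_j\ll Q_0$. Put $\Lambda=(dP_j/dP_0)_{j=1,2}$ and $\Lambda'=(dQ_j/dQ_0)_{j=1,2}$. There is an absolute constant $C$ such that, for every complex $f\in C^2(\mathbb R^2)$ supported in $[0,3]^2$,*
$$|\mathbb E_{P_0}f(\Lambda)-\mathbb E_{Q_0}f(\Lambda')|\le C\|f\|_{C^2}\,d.$$

*Proof.* Let $g$ be convex and differentiable. Write its tangent plane at $x$ as $z\mapsto b_0(x)+b_1(x)z_1+b_2(x)z_2$, and assume that $|b_j|\le2$ everywhere. For any Markov kernel $K$,
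$$\mathbb E_{P_0}g(\Lambda)=\sum_{j=0}^2\int b_j(\Lambda)\,dP_j\le\sum_{j=0}^2\int b_j(\Lambda)\,d(KQ_j)+12\max_j\|KQ_j-P_j\|_{TV}.$$
Tangent planes lie below $g$, so the last sum is at most $\mathbb E_{Q_0}g(\Lambda')$. Optimizing in $K$ and exchanging the models gives
$$|\mathbb E_{P_0}g(\Lambda)-\mathbb E_{Q_0}g(\Lambda')|\le12d.$$

This applies to $g_0(x)=\sqrt{1+|x|^2}$, whose tangent coefficients are bounded by one. The Hessian of $g_0$ is uniformly positive definite on $[0,3]^2$. So the bound also applies to $g_0+f$, when $f$ is real and $\|f\|_{C^2}$ is below an absolute constant. Subtract, rescale, and treat real and imaginary parts separately. ∎

**Lemma A.3.** *For every $r>\pi$ there is a real even function $\varphi\in C_c^\infty(-1/2,1/2)$ whose Fourier transform $H$ satisfies, for some $C,c_0>0$,*
$$|H(\xi)|\le Ce^{-c_0|\xi|^{3/4}},\qquad\int(r^2-\xi^2)H(\xi)^2d\xi>0.$$

*Proof.* Choose $s\in(\pi/r,1)$, and take Ingham's window $\varphi_0(x)=\cos(\pi x/s)\mathbb I_{|x|\le s/2}$. Since $\|\varphi_0'\|_2=(\pi/s)\|\varphi_0\|_2$, Plancherel's identity shows that its transform $H_0$ satisfies the second inequality. For $t>0$, set
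$$H(\xi)=H_0(\xi)\prod_{k\ge1}\operatorname{sinc}(tk^{-4/3}\xi).$$
This is the transform of the convolution $\varphi$ of $\varphi_0$ with a symmetric probability carried by $\{|x|\le t\sum_kk^{-4/3}\}$. For small $t$, the support condition holds, and the second inequality persists by dominated convergence. At least $\lfloor(t|\xi|/e)^{3/4}\rfloor$ factors have modulus at most $1/e$. This gives the decay of $H$, and hence the smoothness of $\varphi$. ∎

**Lemma A.4.** *For $a\in(0,\infty)^N$, let $Q_a$ be the product of the Poisson laws with means $a_l$. Let $0<d\le d'\le1/22$. A family of such laws with mutual total variation distances in $[d,d']$ has at most $(1+44d'/d)^N$ elements.*

*Proof.* Fix a member $Q_a$ of the family. Call $b\in\mathbb R^N$ admissible if $\max_l|b_l|\le1$ and $\sum_la_lb_l^2\le1$. Define a norm by $\|x\|=\sup_b\sum_lb_lx_l$, the supremum being over admissible $b$.

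We first place the family in a small ball. Let $Q_{a'}$ be another member, let $b$ be admissible, and put $v_l=t\arcsin b_l$ for $0\le t\le1$. Since $1-\cos v_l\le b_l^2$, the characteristic function of $Q_a$ at $v$ has modulus at least $1/e$. Taking the ratio of the two characteristic functions gives
$$\Big|\exp\Big(\sum_l(a_l'-a_l)(e^{iv_l}-1)\Big)-1\Big|\le2ed'<\frac12.$$
By continuity in $t$, the exponent has modulus at most $4ed'$. Its imaginary part at $t=1$ is $\sum_l(a_l'-a_l)b_l$. Hence $\|a'-a\|\le11d'\le1/2$.

We next show that the members are separated in this norm. Let $\bar a\in(0,\infty)^N$ satisfy $\|\bar a-a\|\le1/2$. For an event $E$, the gradient of $\bar a\mapsto Q_{\bar a}(E)$ has coordinates
$$g_l=\mathbb E_{\bar a}[\mathbb I_E(R+e_l)-\mathbb I_E(R)]=\mathbb E_{\bar a}[\mathbb I_E(R)(R_l/\bar a_l-1)],$$
where $e_l$ is the $l$-th basis vector. Thus $|g_l|\le1$, and Bessel's inequality gives $\sum_l\bar a_lg_l^2\le1$.

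Put $\mathcal J=\{l:\bar a_l<a_l/2\}$ and $s=\sum_{l\in\mathcal J}a_l$. If $s>1$, the admissible vector $-\mathbb I_{\mathcal J}/\sqrt s$ would give $\|\bar a-a\|>1/2$. So $s\le1$, and $\sum_la_lg_l^2\le s+2\le3$. Therefore $g/2$ is admissible. Integrating along a segment, any two distinct members satisfy
$$d\le\|Q_{a'}-Q_{a''}\|_{TV}\le2\|a'-a''\|.$$
The mean vectors are thus $d/2$-separated in a ball of radius $11d'$. Comparing volumes gives the bound. ∎

### A.2. Proofs of the examples

*Proof of Example 3.1.* Apply Theorem 2.5 with $N=m$. ∎

*Proof of Example 3.2.* Changing the reference measure to $\tilde\nu(dy)=e^{-\varepsilon y^2}y^{-2}dy$ only adds a known drift. By Theorem 4.1, the compensated sum of the squared jumps is then sufficient. As in Step 1, it induces the model $\mathscr E(\mu)$, where $\mu$ is the image of $T\tilde\nu$ under $y\mapsto y^2$:
$$\mu(dz)=Te^{-\varepsilon z}z^{-3/2}dz.$$
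By (2), the experiment is equivalent to the tempered stable one with $\alpha=1/2$, $C_1=0$ and $C_2=1$. Since $\kappa_{1/2}=\sqrt{2\pi}$, formula (1) gives $A=1/(12\pi^2\varepsilon T^2)$. ∎

*Proof of Example 3.3.* Condition (M3) of [2] requires $\rho^\nu-1$ to be integrable near zero with respect to the reference measure, for every $\nu$ in the class. Any two members would then be at finite $L^1$ distance near zero. For $\alpha\ge1$ this is false, because two distinct densities differ by a quantity of order $|y|^{-\alpha}$ on at least one side of zero. Finally, $\kappa_1=\pi/2$, so $A=1/(\pi^2\varepsilon TC_1)$ when $\alpha=1$ and $C_1=C_2$. ∎
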